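# A Short Proof of Subgroup Bootstrap Validity via a Local Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The subgroup bootstrap divides $n$ observations into $S$ groups and gives each group one Dirichlet weight. The main theorem of Shin, Wang and Liu (2020) asserts that, under a Donsker condition, the resulting law of an M-estimator merges in total variation with the ordinary weighted bootstrap law whenever $S\to\infty$. That statement places no regularity condition on the loss, and we show that without one it is false. We give a short proof of its conclusion under classical smoothness and nonsingularity conditions, for all Borel sets, any fixed partition into equal groups, and arbitrarily slow growth of $S$. The proof combines the characteristic function of the exponential distribution with one change of variables, and it uses no bootstrap limit theorem. The same two lemmas give the conclusion for nonsmooth convex losses, and give consistency of the weighted empirical process under the Donsker condition alone.

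## 1 Introduction

The Bayesian bootstrap (Rubin, 1981) and the weighted likelihood bootstrap (Newton and Raftery, 1994) measure uncertainty by minimizing a randomly weighted loss. Shin, Wang and Liu (2020), henceforth SWL, train a neural network to map the weights to the minimizer. To shorten the input of the network, they share weights within $S$ subgroups. Their Theorem 2.1 observes that an ideal generator reproduces the minimizer. Their main result, Theorem 2.2, which we call the *SWL theorem*, asserts that sharing weights has a vanishing effect in total variation when $S\to\infty$.

SWL base this result on the bootstrap central limit theorem of Præstgaard and Wellner (1993). That theorem requires exchangeable weights, which a fixed partition does not provide, and it yields weak convergence, which does not control all Borel sets. The appendix containing SWL's argument was not in the copy available to us, so our comparison is with the route described in their main text.

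A related block bootstrap result appears in Shin et al. (2021, Theorem A.1). A later version of the SWL paper reports consistency under regularity conditions when $S$ is of higher order than $\sqrt n$. Sohn and Ročková (2026) bound a Wasserstein distance between the blocked and ordinary laws, and Yu et al. (2020) use one multiplier per block in distributed inference. For the ordinary weighted bootstrap, Newton and Raftery (1994) and Lyddon et al. (2019) prove asymptotic normality in the weak sense. Bochkina (2022) points out that the latter result is not in total variation. We know of no earlier proof of the total variation conclusion.

Our results are as follows.

- **A short proof.** With exponential weights, the weighted score has a nearly Gaussian density. A change of variables then bounds the law of the estimator from above by a Gaussian law that does not depend on $S$. Between probability measures, a one-sided bound is enough (Theorem 2.3).

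- **A necessary correction.** The SWL theorem cannot be proved as printed. Under its hypotheses the distance can equal one for every $n$ (Proposition 3.1), so a condition on the loss must be added. The statement also leaves the mode of convergence unspecified. We prove convergence in probability and show that almost sure convergence can fail (Proposition 3.2).

- **Two extensions.** The total variation conclusion holds for convex losses without differentiability (Theorem 4.1). With no hypothesis beyond those of SWL, the subgroup bootstrap of the empirical process is consistent (Theorem 4.2).

Section 2 contains the whole of the main proof and does not depend on the later sections.

## 2 Subgroup Bootstrap

### 2.1 Setting and Notation

Let $Y_1,Y_2,\ldots$ be i.i.d. with law $P$. Let $l(\theta;y)$ be a measurable loss, where $\theta\in\Theta\subset\mathbb R^p$ and $p$ is fixed. For a weight vector $\mathbf w$, write
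$$\hat\theta_{\mathbf w}=\operatorname*{argmin}_{\theta\in\Theta}\sum_{i=1}^n w_i\,l(\theta;Y_i).$$
As in SWL, let $I_1,\ldots,I_S$ partition $\{1,\ldots,n\}$ into groups of size $m=n/S$, and put $u(i)=s$ for $i\in I_s$. The partition is nonrandom and may change with $n$. The subgroup bootstrap uses $\mathbf w_{\boldsymbol\alpha}=(\alpha_{u(i)})_{i\le n}$ with $\boldsymbol\alpha\sim S\times\mathrm{Dir}(1,\ldots,1)$. The ordinary bootstrap, with weights $\mathbf w$, is the case $S=n$.

We write $\mathbb P_Y$ and $\mathbb E_Y$ for probability and expectation given the data. The quantity of interest is
$$d_n=\sup_{U\text{ Borel}}\big|\mathbb P_Y(\hat\theta_{\mathbf w}\in U)-\mathbb P_Y(\hat\theta_{\mathbf w_{\boldsymbol\alpha}}\in U)\big|.$$
The SWL theorem asserts that $d_n\to0$ if $S\to\infty$ and their condition (4) holds. That condition, taken from Giné and Zinn (1990), is the following.

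**(D)** The class $\mathcal D$ has a square integrable envelope and is $P$-Donsker. That is, $\mathbb G_k=k^{-1/2}\sum_{i\le k}(\delta_{Y_i}-P)$ converges weakly in $\ell^\infty(\mathcal D)$ to a tight Gaussian process $\mathbb T$.

We write $\|\cdot\|_{\mathcal F}$ for the supremum norm over a class $\mathcal F$, and we take such suprema and the minimizers to be measurable. Matrices carry the Frobenius norm. The only consequence of (D) needed in this section concerns the unweighted process (van der Vaart and Wellner, 1996, Lemma 2.3.11):
$$K:=\sup_k\mathbb E\|\mathbb G_k\|_{\mathcal D}<\infty. \tag{1}$$

Let $e_1,e_2,\ldots$ be standard exponential variables, independent of each other and of the data. Put
$$v_i=e_{u(i)},\qquad \bar e=S^{-1}\sum_{s\le S}e_s.$$
We may take $\alpha_s=e_s/\bar e$. Rescaling the weights does not move the minimizer, so $\hat\theta_{\mathbf w_{\boldsymbol\alpha}}=\hat\theta_{\mathbf v}$.

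### 2.2 Two Elementary Lemmas

Fix a positive definite $p\times p$ matrix $\Gamma$, and let $\phi$ be the $N(0,\Gamma)$ density. For a finite family $b=(b_s)$ in $\mathbb R^p$, set
$$\kappa(b)=\max_s|b_s|+\Big\|\sum_s b_sb_s^{\mathrm T}-\Gamma\Big\|.$$
The first lemma is the classical Fourier proof of the local limit theorem (Feller, 1971, Chapter XV), which is especially short for exponential variables.

**Lemma 2.1.** *If $\kappa(b)$ is small enough, then $\sum_s(e_s-1)b_s$ has a density $q_b$. Moreover, $\sup_x|q_b(x)-\phi(x)|\to0$ as $\kappa(b)\to0$.*

*Proof.* Take any sequence of families with $\kappa(b)\to0$. The characteristic function is
$$\chi(\xi)=\prod_s\frac{\exp(-\mathrm i\xi^{\mathrm T}b_s)}{1-\mathrm i\xi^{\mathrm T}b_s}.$$
Expanding the logarithm shows that $\chi(\xi)\to\exp(-\xi^{\mathrm T}\Gamma\xi/2)$.

Let $c=\lambda_{\min}(\Gamma)/(4p)$ and $x_s=(\xi^{\mathrm T}b_s)^2/(c|\xi|^2)$. Eventually $x_s\le1$ and $\sum_sx_s\ge2p$ for all $\xi\ne0$. Bernoulli's inequality $1+xa\ge(1+a)^x$, for $0\le x\le1$ and $a\ge0$, gives
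$$|\chi(\xi)|=\prod_s(1+x_sc|\xi|^2)^{-1/2}\le(1+c|\xi|^2)^{-p}.$$
This bound is integrable on $\mathbb R^p$. Fourier inversion and dominated convergence finish the proof. $\square$

The second lemma shows that subgroup sums satisfy this hypothesis, even after a small perturbation.

**Lemma 2.2.** *Suppose that $S\to\infty$, $P\psi=0$ and $P\psi\psi^{\mathrm T}=\Gamma$. Let $F_n\ge0$ satisfy $PF_n^2\to0$ and $PF_n=O(n^{-1/2})$. Then the family $b_s=n^{-1/2}\sum_{i\in I_s}g_i$ has $\kappa(b)=o_P(1)$, uniformly over all vectors $g_1,\ldots,g_n$ with $|g_i-\psi(Y_i)|\le F_n(Y_i)$.*

*Proof.* First let $g_i=\psi(Y_i)$. The vectors $\sqrt S\,b_s$ are independent copies of $Z_m=m^{-1/2}\sum_{i\le m}\psi(Y_i)$. The sequence $|Z_m|^2$ is uniformly integrable, because it converges in law and its mean always equals the mean $\operatorname{tr}\Gamma$ of its limit. Hence
$$\tau(A):=\sup_m\mathbb E\big[|Z_m|^2\,1\{|Z_m|>A\}\big]\to0\quad\text{as }A\to\infty.$$
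A union bound, and truncation at $A$, give respectively
$$\mathbb P(\max_s|b_s|>\epsilon)\le\frac{\tau(\epsilon\sqrt S)}{\epsilon^2},\qquad \mathbb E\Big\|\sum_sb_sb_s^{\mathrm T}-\Gamma\Big\|\le\frac{A^2}{\sqrt S}+2\tau(A).$$
So $\kappa(b)=o_P(1)$ in this case.

For general $g_i$, the squared changes in the $b_s$ sum to at most $n^{-1}\sum_s\{\sum_{i\in I_s}F_n(Y_i)\}^2$. The mean of this bound is at most $PF_n^2+m(PF_n)^2=o(1)+O(1/S)$. By the Cauchy–Schwarz inequality, $\kappa(b)$ changes by $o_P(1)$, uniformly in the $g_i$. $\square$

### 2.3 Equivalence in Total Variation

We link the loss to $\mathcal D$ and impose classical conditions for asymptotic normality.

**(R1)** Each $l(\theta;\cdot)$ belongs to $\mathcal D$, and $\inf_{|\theta-\theta_0|\ge\delta}Pl(\theta;\cdot)>Pl(\theta_0;\cdot)$ for every $\delta>0$.

**(R2)** On a ball in $\Theta$ centered at $\theta_0$, the function $l(\cdot;y)$ is twice continuously differentiable and $\|\nabla^2l(\theta;y)\|\le M(y)$. The functions $M$ and $\psi=\nabla l(\theta_0;\cdot)$ are square integrable. The matrices $V=P\nabla^2l(\theta_0;\cdot)$ and $\Gamma=P\psi\psi^{\mathrm T}$ are nonsingular.

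Since $\theta_0$ is an interior minimum, $P\psi=0$ and $V$ is positive definite. Put
$$\Delta_n=n^{-1/2}\sum_{i=1}^n\psi(Y_i),\qquad \nu_n=N(-V^{-1}\Delta_n,\;V^{-1}\Gamma V^{-1}).$$
The density of $\nu_n$ at $t$ is $\phi(\Delta_n+Vt)\det V$.

**Theorem 2.3.** *Suppose that (D), (R1) and (R2) hold and that $S\to\infty$. Then*
$$\sup_{U\text{ Borel}}\big|\mathbb P_Y\{\sqrt n(\hat\theta_{\mathbf w_{\boldsymbol\alpha}}-\theta_0)\in U\}-\nu_n(U)\big|\to0\quad\text{in probability.} \tag{2}$$
*Consequently, $d_n\to0$ in probability.*

Step 1 below is a routine localization. It uses the level-set argument behind the standard multiplier inequality (van der Vaart and Wellner, 1996, Lemma 2.9.1). Step 2 is the easy half of the Kac–Rice formula for M-estimators (Skovgaard, 1990; Almudevar et al., 2000). We prove what we need of both.

*Proof.* Define
$$T=\sqrt n(\hat\theta_{\mathbf v}-\theta_0),\qquad X(t)=n^{-1/2}\sum_iv_i\nabla l(\theta_0+t/\sqrt n;Y_i).$$

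*Step 1: $T=O_P(1)$.* Write $v_i=\int_0^\infty1\{v_i>x\}\,dx$. Let $J_x=\#\{i:v_i>x\}$, which has mean $n\exp(-x)$. For any class $\mathcal F$, conditioning on the weights gives
$$\mathbb E\Big\|\sum_iv_i(\delta_{Y_i}-P)\Big\|_{\mathcal F}\le\int_0^\infty\mathbb E\,a(J_x)\,dx,\qquad a(k)=\sqrt k\,\mathbb E\|\mathbb G_k\|_{\mathcal F},\quad a(0)=0. \tag{3}$$
For $\mathcal F=\mathcal D$, the right side is at most $2K\sqrt n$ by (1) and Jensen's inequality. So $n^{-1}\sum_iv_il(\theta;Y_i)-\bar e\,Pl(\theta;\cdot)=o_P(1)$ uniformly in $\theta$. Since $\bar e\to1$ in probability, (R1) gives $\hat\theta_{\mathbf v}\to\theta_0$ in probability.

Choose $\delta_n\to0$ such that $\delta_n\sqrt n\to\infty$ and $\mathbb P(|T|>\delta_n\sqrt n)\to0$. The derivative $X'$ satisfies
$$\mathbb E\sup_{|t|\le\delta_n\sqrt n}\|X'(t)-V\|\to0. \tag{4}$$
Indeed, $X'(0)$ has mean $V$ and entries of variance at most $2PM^2/S$. Also, the expected supremum of $\|X'(t)-X'(0)\|$ is at most
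$$P\sup_{|\theta-\theta_0|\le\delta_n}\|\nabla^2l(\theta;\cdot)-\nabla^2l(\theta_0;\cdot)\|,$$
which tends to zero by dominated convergence. With probability tending to one, therefore,
$$0=X(T)=X(0)+\{V+o_P(1)\}T.$$
As $\mathbb E|X(0)|^2=2\operatorname{tr}\Gamma$, we obtain $T=O_P(1)$.

*Step 2: a one-sided bound.* Let $B_r$ be the open ball of radius $r$ about the origin, and fix $R,\epsilon>0$. We have
$$X(t)=\sum_se_sb_s(t),\qquad b_s(t)=n^{-1/2}\sum_{i\in I_s}\nabla l(\theta_0+t/\sqrt n;Y_i).$$
By (4), $\mathbb E_YX(t)=\Delta_n+Vt+o_P(1)$ uniformly on $B_R$. Apply Lemma 2.2 with $F_n=RM/\sqrt n$, and then Lemma 2.1. With probability tending to one, the conditional density of $X(t)$ exists for all $t\in B_R$ and equals
$$\phi(x-\Delta_n-Vt)+o_P(1),\quad\text{uniformly in }x\in\mathbb R^p\text{ and }t\in B_R. \tag{5}$$

Let $G$ be the event that $T\in B_R$, $X(T)=0$, and $0<\det X'\le(1+\epsilon)\det V$ throughout $B_R$. Let $U$ be open. On $G\cap\{T\in U\}$, the inverse function theorem shows that $X$ maps a neighborhood of $T$ inside $U\cap B_R$ diffeomorphically onto a neighborhood of $0$. Changing variables gives
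$$1_{G\cap\{T\in U\}}\le(1+\epsilon)\det V\,\liminf_{j\to\infty}\int_{U\cap B_R}\frac{1\{X(t)\in B_{1/j}\}}{\operatorname{vol}(B_{1/j})}\,dt.$$
Take $\mathbb E_Y$, and use Fatou's lemma, Fubini's theorem and (5). The result is
$$\mathbb P_Y(T\in U)\le\nu_n(U)+\epsilon+\mathbb P_Y(G^c)+o_P(1),$$
where the error terms do not depend on $U$.

Outer regularity of $\nu_n$ extends this bound to all Borel sets, and taking complements gives the matching lower bound. By (4), $\mathbb P(G^c)\le\mathbb P(|T|\ge R)+o(1)$. Letting $n\to\infty$, then $R\to\infty$ and $\epsilon\to0$, proves (2).

Finally, $\nu_n$ does not depend on the partition. Applying (2) to the given $S$ and to $S=n$ shows that $d_n\to0$ in probability. $\square$

## 3 Examples

### 3.1 A Condition on the Loss Is Needed

Condition (D) does not prevent a real parameter from recording all the weights.

**Proposition 3.1.** *Let $P$ be uniform on $[0,1]$ and let $\Theta=[0,1]$. There is a bounded Borel loss such that:*

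1. *$\mathcal D=\{l(\theta;\cdot):\theta\in\Theta\}$ consists of continuous functions and satisfies (D);*
2. *the minimizer exists and is unique for every nonzero vector of nonnegative weights;*
3. *$d_n=1$ almost surely whenever $S<n$.*

*Proof.* Any two uncountable Polish spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6). Let $h=(h_1,h_2,\ldots)$ be a Borel isomorphism from $[0,1]$ onto $[0,1]^{\mathbb N}$, and set
$$l(\theta;y)=\sum_{k\ge1}2^{-k}\{h_k(\theta)-y^k\}^2.$$
Each $f\in\mathcal D$ has $0\le f\le1$ and $|f'|\le4$. Since $\mathbb G_nf=-\int_0^1(\mathbb G_n1_{[0,y]})f'(y)\,dy$, Donsker's theorem and the continuous mapping theorem give (D).

Minimizing term by term shows that the unique minimizer is determined by
$$h_k(\hat\theta_{\mathbf w})=\sum_iw_iY_i^k\Big/\sum_iw_i,\qquad k\ge1.$$
Consider the probability measures $n^{-1}\sum_iw_i\delta_{y_i}$, where $y\in[0,1]^n$ and the nonnegative weights have sum $n$ and at least two equal entries. Their moment sequences form a compact set $C$. Put $U=h^{-1}(C)$.

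If $S<n$, then $\hat\theta_{\mathbf w_{\boldsymbol\alpha}}\in U$ always. Under the ordinary bootstrap, the weighted empirical measure almost surely has $n$ atoms of distinct masses. Moments determine a measure on $[0,1]$, so $\hat\theta_{\mathbf w}\notin U$ almost surely. $\square$

The set $U$ depends on neither the data nor the partition. The printed statement therefore also fails if its probabilities are averaged over the data or over random partitions.

### 3.2 Almost Sure Convergence Can Fail

**Proposition 3.2.** *Let $Y_i=\pm1$ with equal probabilities, $\Theta=[-1,1]$ and $l(\theta;y)=(y-\theta)^2/2$, so that Theorem 2.3 applies. There is a nonrandom sequence of sample sizes and partitions with $S\to\infty$ along which $\limsup d_n=1$ almost surely.*

*Proof.* Fix $S$, let $n$ run through its multiples, and use the residue classes modulo $S$ as groups. Put $Q_n=n^{-1}\sum_s(\sum_{i\in I_s}Y_i)^2$. Since $Q_n$ converges in law to $\chi^2_S/S$, we have $\mathbb P(\liminf Q_n\le\epsilon)>0$ for every $\epsilon>0$. Kolmogorov's zero–one law gives $\liminf Q_n=0$ almost surely.

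We can thus choose finite sets $N_S$ of multiples of $S$, each lying to the right of the previous one, such that
$$\mathbb P\Big(\min_{n\in N_S}Q_n<1/S\Big)\ge1-2^{-S}.$$
Use $S$ groups when $n\in N_S$. By the Borel–Cantelli lemma, almost surely $Q_n\to0$ along a subsequence.

The Dirichlet covariances are $\operatorname{Cov}(\alpha_s,\alpha_{s'})=(S\,1\{s=s'\}-1)/(S+1)$. Hence $\sqrt n(\hat\theta_{\mathbf w_{\boldsymbol\alpha}}-\bar Y)$ has conditional mean zero and conditional variance at most $Q_n$. Its law collapses to a point along the subsequence. On the other hand,
$$\sqrt n(\hat\theta_{\mathbf w}-\bar Y)=\frac{n^{-1/2}\sum_{i\le n}(e_i-1)(Y_i-\bar Y)}{n^{-1}\sum_{i\le n}e_i}$$
has conditional limit $N(0,1)$ almost surely, by Lemma 2.1. So $d_n\to1$ along the subsequence. $\square$

## 4 Some Extensions

### 4.1 Convex Losses

Condition (R1) can fail when $\Theta$ is unbounded, and (R2) excludes the absolute and quantile losses used by SWL. For convex losses we can replace (D), (R1) and (R2) by conditions of the type used by Niemiro (1992).

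**(C)** We have $\Theta=\mathbb R^p$, each $l(\cdot;y)$ is finite and convex, and $l(\theta;\cdot)-l(\theta_0;\cdot)$ is square integrable for $\theta$ near $\theta_0$. For some positive definite $V$,
$$P\{l(\theta_0+t;\cdot)-l(\theta_0;\cdot)\}=\tfrac12t^{\mathrm T}Vt+o(|t|^2).$$
A measurable subgradient $\psi$ at $\theta_0$ has nonsingular $\Gamma=P\psi\psi^{\mathrm T}$. Under both bootstraps, the minimizer exists and is unique with probability tending to one. Outside this event the estimator may be defined in any measurable way.

**Theorem 4.1.** *If (C) holds and $S\to\infty$, then $d_n\to0$ in probability.*

*Proof.* The argument is given in Appendix A. $\square$

For a sample quantile both bootstrap laws are discrete, so neither is close to a Gaussian law in total variation. The proof compares the two laws directly. After smoothing, the Jacobian is a polynomial in the weights with nonnegative coefficients, and sharing weights can only increase the mean of a monomial.

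### 4.2 The Weighted Empirical Process

The last result gives the kind of conclusion supplied by Præstgaard and Wellner (1993), in probability and for a fixed partition. It needs no condition on the loss. Let
$$\mathbb G_n^*=n^{-1/2}\sum_i(\alpha_{u(i)}-1)\delta_{Y_i},$$
and let $\mathrm{BL}_1$ be the set of 1-Lipschitz functions from $\ell^\infty(\mathcal D)$ to $[-1,1]$.

**Theorem 4.2.** *If (D) holds and $S\to\infty$, then*
$$\sup_{g\in\mathrm{BL}_1}|\mathbb E_Yg(\mathbb G_n^*)-\mathbb Eg(\mathbb T)|\to0\quad\text{in outer probability.}$$
*In particular, the subgroup and ordinary bootstrap processes have the same conditional limit.*

*Proof.* The argument is given in Appendix B. $\square$

## 5 Discussion

The subgroup and ordinary bootstraps agree because each makes the score a sum of many small independent exponential terms, with the same mean and asymptotically the same covariance. This needs no exchangeability of the $n$ weights and no rate for $S$. Exponential weights also make the score density converge uniformly, which gives control of all Borel sets.

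Proposition 3.1 shows that the hypotheses of the SWL theorem must be strengthened, but we do not claim that our conditions are minimal. In particular, we have not treated a singular score covariance or a dimension $p$ that grows with $n$.

## Appendix

### A Proof of Theorem 4.1

Take $\theta_0=0$. The subgradient inequality and (C) show that $\psi$ is square integrable and $P\psi=0$. Define $\Delta_n$ as in Section 2.3, and write $\mathbf v^\circ$ for the exponential weights when $S=n$.

*Step 1: localization.* The remainder $r(\theta;y)=l(\theta;y)-l(0;y)-\theta^{\mathrm T}\psi(y)$ is convex, nonnegative and zero at $\theta=0$. Put
$$\Lambda_\delta(y)=\delta^{-1}\sum_{z\in\{-2,2\}^p}r(\delta z;y).$$
By convexity, $r\le\delta\Lambda_\delta$ on $B_{2\delta}$. Hence every subgradient of $r$ on $B_\delta$ has norm at most $\Lambda_\delta$. Condition (C) gives $P\Lambda_\delta=O(\delta)$. Also, $\Lambda_\delta$ decreases as $\delta\downarrow0$ and is square integrable for small $\delta$, so $P\Lambda_\delta^2\to0$.

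For fixed $t\neq0$, the sum $\sum_iv_i^\circ r(t/\sqrt n;Y_i)$ has mean tending to $t^{\mathrm T}Vt/2$ and variance at most $2|t|^2P\Lambda_{|t|/\sqrt n}^2\to0$. For random convex functions on $\mathbb R^p$, pointwise convergence in probability to a finite function is uniform on compact sets (Pollard, 1991, Convexity Lemma). Thus, uniformly on compact sets,
$$\sum_iv_i^\circ\{l(t/\sqrt n;Y_i)-l(0;Y_i)\}=t^{\mathrm T}n^{-1/2}\sum_iv_i^\circ\psi(Y_i)+\tfrac12t^{\mathrm T}Vt+o_P(1).$$
The linear coefficient is $O_P(1)$. For large $R$, this convex function is therefore positive on $|t|=R$ with high probability, while it vanishes at $t=0$. It follows that $\sqrt n\,\hat\theta_{\mathbf v^\circ}=O_P(1)$.

*Step 2: smoothing.* Let $Z$ be independent of the data and weights, with a smooth density supported in $B_1$. For $0<\eta\le1/n$, let $k_\eta$ be the density of $\eta Z$, and put
$$l_i^\eta(\theta)=\{l(\cdot;Y_i)*k_\eta\}(\theta)+\eta|\theta|^2,\qquad X_{\mathbf v}(\theta)=n^{-1/2}\sum_iv_i\nabla l_i^\eta(\theta).$$
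As the gradient of a smooth strongly convex function, $X_{\mathbf v}$ is a diffeomorphism of $\mathbb R^p$. So $\theta_{\mathbf v}^\eta=X_{\mathbf v}^{-1}(\eta Z)$ has conditional density
$$f_{\mathbf v}(\theta)=\mathbb E_Y\big[k_\eta(X_{\mathbf v}(\theta))\det X_{\mathbf v}'(\theta)\big]. \tag{6}$$
The point $\theta_{\mathbf v}^\eta$ minimizes the convex function $\sum_iv_il_i^\eta(\theta)-\sqrt n\,\eta Z^{\mathrm T}\theta$. As $\eta\to0$, this function converges locally uniformly to the original criterion. Hence $\theta_{\mathbf v}^\eta\to\hat\theta_{\mathbf v}$ whenever the original minimizer exists and is unique. The same construction applies to $\mathbf v^\circ$.

*Step 3: comparing densities.* Write each $\nabla^2l_i^\eta(\theta)$ as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula gives
$$\det X_{\mathbf v}'(\theta)=\sum_{\mathbf j\in\{1,\ldots,n\}^p}c_{\mathbf j}(\theta)\,v_{\mathbf j},\qquad v_{\mathbf j}=v_{j_1}\cdots v_{j_p},$$
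where the coefficients $c_{\mathbf j}(\theta)\ge0$ depend on neither the weights nor the partition.

If $n_s$ entries of $\mathbf j$ lie in $I_s$, then $\mathbb Ev_{\mathbf j}=\prod_sn_s!$. Since $(a+b)!\ge a!\,b!$,
$$\mathbb Ev_{\mathbf j}\ge\mathbb Ev^\circ_{\mathbf j}. \tag{7}$$
Let $b_s=n^{-1/2}\sum_{i\in I_s}\nabla l_i^\eta(\theta)$. The function $x^k\exp(-x)/k!$ is the density of a sum of $k+1$ independent standard exponentials. With further independent standard exponentials $e_1',\ldots,e_p'$, it follows that
$$\mathbb E_Y\big[v_{\mathbf j}\,k_\eta(X_{\mathbf v}(\theta))\big]=(\mathbb Ev_{\mathbf j})\;\mathbb E_Y\,k_\eta\Big(\sum_se_sb_s+\sum_{a=1}^pe_a'b_{u(j_a)}\Big). \tag{8}$$

Fix $R$ and let $\theta\in B:=B_{R/\sqrt n}$. Lemma 2.2 applies with $F_n=\Lambda_{(R+1)/\sqrt n}+2Rn^{-3/2}$. Appending the $p$ vectors $b_{u(j_a)}$ changes both $\kappa(b)$ and the sum of the family by $o_P(1)$. By Lemma 2.1, the last expectation in (8) equals
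$$\phi(\mu(\theta))+o_P(1),\qquad \mu(\theta)=n^{-1/2}\sum_i\nabla l_i^\eta(\theta),$$
uniformly in $\theta\in B$, $\mathbf j$ and $\eta$. Moreover, $|\mu(\theta)|\le|\Delta_n|+n^{-1/2}\sum_iF_n(Y_i)=O_P(1)$, so the error is also $o_P(1)$ relative to $\phi(\mu(\theta))$. Substituting into (6), where all terms are nonnegative, gives
$$f_{\mathbf v}(\theta)=\{1+o_P(1)\}\,\phi(\mu(\theta))\sum_{\mathbf j}c_{\mathbf j}(\theta)\,\mathbb Ev_{\mathbf j}.$$
This also holds for $\mathbf v^\circ$, with the same $\mu$ and $c_{\mathbf j}$. By (7),
$$f_{\mathbf v}\ge(1-\epsilon_n)f_{\mathbf v^\circ}\quad\text{on }B,$$
where $0\le\epsilon_n=o_P(1)$ does not depend on $\eta$.

*Step 4: removing the smoothing.* For continuous $g:\mathbb R^p\to[0,1]$, Step 3 gives
$$\mathbb E_Yg(\theta^\eta_{\mathbf v^\circ})-\mathbb E_Yg(\theta^\eta_{\mathbf v})\le\epsilon_n+\mathbb P_Y(\theta^\eta_{\mathbf v^\circ}\notin B).$$
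Let $\eta\to0$, recalling that $B$ is open. Then take the supremum over $g$, which for Borel probability measures on $\mathbb R^p$ is the total variation distance. The events on which a unique minimizer fails to exist contribute $o_P(1)$, so
$$d_n\le\mathbb P_Y(\sqrt n\,|\hat\theta_{\mathbf v^\circ}|\ge R)+o_P(1).$$
By Step 1, letting $n\to\infty$ and then $R\to\infty$ completes the proof. $\square$

### B Proof of Theorem 4.2

We follow the usual finite-net proof of the multiplier central limit theorem (van der Vaart and Wellner, 1996, Section 2.9). Let $\rho(f,f')$ be the standard deviation of $f-f'$ under $P$, and let $\mathcal D_\delta=\{f-f':f,f'\in\mathcal D,\ \rho(f,f')<\delta\}$. We use three standard properties of a Donsker class (Section 2.1 and Corollary 2.3.12 of that book): $\mathcal D$ is totally bounded under $\rho$, the paths of $\mathbb T$ are uniformly $\rho$-continuous, and
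$$\omega(\delta):=\limsup_{k\to\infty}\mathbb E\|\mathbb G_k\|_{\mathcal D_\delta}\to0\quad\text{as }\delta\to0.$$

Put $W_n=n^{-1/2}\sum_i(v_i-1)(\delta_{Y_i}-P)$. Since $\sum_i\alpha_{u(i)}=n$, inequalities (1) and (3) give
$$\|\mathbb G_n^*-W_n\|_{\mathcal D}=|\bar e^{-1}-1|\,\Big\|n^{-1/2}\sum_iv_i(\delta_{Y_i}-P)\Big\|_{\mathcal D}=o_P(1).$$
Now use (3) with $\mathcal F=\mathcal D_\delta$. For any $c>\omega(\delta)$ there is a constant $C$ such that $a(k)\le c\sqrt k+C\,1\{k\ge1\}$. The right side of (3) is then at most $2c\sqrt n+C\,\mathbb E\max_{s\le S}e_s$, and $\mathbb E\max_{s\le S}e_s\le1+\log n$. Therefore
$$\limsup_n\mathbb E\|W_n\|_{\mathcal D_\delta}\le3\omega(\delta).$$

Choose $\pi:\mathcal D\to\mathcal D$ with finite range and $\rho(f,\pi f)<\delta$. Let $\psi$ list a basis of the span of the functions $\pi f-P\pi f$ in $L^2(P)$. By Lemma 2.2 with $F_n=0$, Lemma 2.1 and Scheffé's lemma, the conditional law of $W_n\psi$ approaches the law of $\mathbb T\psi$ in total variation, in probability. The processes $W_n\circ\pi$ and $\mathbb T\circ\pi$ are almost surely the same linear function of these two vectors. If the span is trivial, both processes vanish.

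The supremum in the theorem is consequently at most
$$\mathbb E_Y\big(2\wedge\|\mathbb G_n^*-W_n\|_{\mathcal D}\big)+\mathbb E_Y\|W_n\|_{\mathcal D_\delta}+o_P(1)+\mathbb E\big(2\wedge\|\mathbb T\|_{\mathcal D_\delta}\big).$$
Let $n\to\infty$ and then $\delta\to0$. $\square$
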